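\documentclass[12pt]{article}
\usepackage{natbib,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=.9in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\GM}{GM}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\wh}{\widehat}

\begin{document}
\allowdisplaybreaks
\title{Rank Tests for Clustered Data in Several Groups:\\ A Sharp Chernoff--Savage Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent observations, the normal scores test for comparing several groups is never less efficient than the analysis of variance. We determine what survives of this guarantee when the data are clustered and cluster size may be informative. With only three groups, no test built on a single score function has a positive efficiency guarantee, even if the score is chosen with full knowledge of the dependence. We propose matrix-valued scores, computed from the ranks by convex minimization. For a hypothesis with $d$ degrees of freedom, the resulting chi-square test has $d$ canonical Pitman efficiencies relative to the cluster-weighted Wald test for means. We prove that their harmonic mean is at least one, for every $d$, every nondegenerate dependence structure and every marginal law with finite variance and Fisher information. The harmonic mean is the exact threshold. There are cluster laws under which every chi-square rank test has efficiency $O(1/d)$ in some direction, so no lower power mean admits a bound free of $d$. For large $d$, no rank test of any form matches the power of the Wald test.
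\end{abstract}

\section{Introduction}\label{sec:intro}

The Wilcoxon--Mann--Whitney (WMW) test and its relatives owe much of their standing to a guarantee. Against shift alternatives, the Pitman efficiency of the WMW test relative to the $t$ test is at least $0.864$ \citep{HL1956}, and that of the normal scores test is at least one \citep{CS1958}. The same bounds hold for any number of groups \citep{P1964}. With independent data, therefore, little or nothing is lost by passing to ranks.

Rank methods have been extended to clustered data by several authors \citep[e.g.,][]{DS2005,DD2016,CKH2021}. Particular care is needed under informative cluster size (ICS), where the outcomes are related to the number of subunits in the cluster. A patient with few remaining teeth, for instance, tends to have poor measurements on those that remain. Building on within-cluster resampling \citep{HSW2001}, \citet{LH2022} developed inference for the WMW effect under ICS, allowing a cluster to contain members of both groups. They left the case of more than two groups for future work. The purpose of this paper is to find out how rank scores should be chosen in that case, and what efficiency can be guaranteed.

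Existing results do not answer this question. \citet{NLOP2010} computed efficiencies of clustered rank tests under normal and $t$ models. In the related multivariate problem, coordinatewise rank tests can be arbitrarily inefficient \citep{B1965}, and Chernoff--Savage bounds have been obtained under structural assumptions such as ellipticity or independent components \citep{HP2002,DBS2021}. We know of no published bound for several groups under general within-cluster dependence.

A test with $d\ge2$ degrees of freedom has an efficiency that depends on the direction of the alternative. It is described by $d$ eigenvalues $e_1\le\dots\le e_d$, the canonical efficiencies. We construct a rank test for which
\begin{equation}\label{eq:main}
\frac1d\sum_{r=1}^d\frac1{e_r}\le1 .
\end{equation}
We then show that \eqref{eq:main} is the right form of the Chernoff--Savage theorem. For $d\ge 2$ no chi-square rank test can guarantee $e_1\ge1$, and the bound $e_1\ge1/d$ implied by \eqref{eq:main} has the best possible order.

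For $d=1$ our construction amounts to maximizing the entropy of the scores, and the argument is a relative of the elementary one of \citet{GW1968}. The substance of the paper lies in $d\ge2$, where scalar scores provably fail. The variational step used there is modeled on the extremal ellipsoid argument of \citet{J1948} and the equivalence theorem of \citet{KW1960}.

Section \ref{sec:ics} introduces the model and shows how ICS defeats scalar scores. The matrix-valued scores are estimated in Section \ref{sec:est}. The test and its efficiency bound are given in Section \ref{sec:test}, and the impossibility results in Section \ref{sec:limits}. Section \ref{sec:concl} concludes. All proofs are in the Supplementary Material that follows the references.

\section{Informative Cluster Size}\label{sec:ics}

\subsection{Model}

As in \citet{NDO2014}, we observe $n$ independent clusters with a common law $P$. A cluster consists of a size $m\ge1$, outcomes $X_1,\dots,X_m$ and group labels $g_1,\dots,g_m\in\{1,\dots,k\}$, all of which may depend on one another. For a function $\varphi$ put
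\[
\mu_g(\varphi)=\frac1m\sum_{j=1}^mI(g_j=g)\varphi(X_j),\qquad \pi_g=E\mu_g(1),\qquad F_g\varphi=\frac{E\mu_g(\varphi)}{\pi_g},
\]
where every $\pi_g$ is assumed positive. Thus $F_g$ is the law of a subunit resampled from a cluster, given that it belongs to group $g$. Let $H=k^{-1}\sum_gF_g$. For a $d\times k$ matrix $B$ of rank $d$ with $B\mathbf 1=0$, we test
\[
H_0:\ B(F_1,\dots,F_k)^\top=0 ,
\]
as in \citet{AA1994}. Equality of all marginals corresponds to $d=k-1$ and $B=(I_d,-\mathbf1)$. The influence functions of $F_g\varphi$ and of the contrasts are
\[
L_g\varphi=\mu_g(\varphi-F_g\varphi)/\pi_g,\qquad L\varphi=B(L_1\varphi,\dots,L_k\varphi)^\top .
\]
A hat indicates that $P$ is replaced by the empirical law of the clusters, and $\Gn$ denotes the empirical process of the clusters.

\begin{condition}\label{c:nd}
$H$ is not a point mass, and there is $\kappa>0$ such that
\[
E\Big\{\sum_{r=1}^d(L\psi_r)_r\Big\}^2\ge\kappa\sum_{r=1}^d\Var_H(\psi_r)\qquad\text{for all }\psi_1,\dots,\psi_d\in L^2(H).
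\]
\end{condition}

\begin{condition}\label{c:F}
$F_1=\dots=F_k=F$, where $F$ has finite variance and an absolutely continuous density $f$ with $\int f'^2/f<\infty$.
\end{condition}

Condition \ref{c:nd} excludes contrasts that can be estimated without noise. Our efficiency bound does not depend on $\kappa$. When the sizes are bounded, the condition holds in each of the following cases.
\begin{itemize}
\item[(i)] Given the size, the labels and possibly a latent variable, the subunits are independent, with laws bounded below by a fixed positive multiple of $H$. (Bound the variance below by the conditional variance.)
\item[(ii)] Given the size and labels, the outcomes have marginal $H$ and a Gaussian copula whose eigenvalues are bounded away from zero. (Expand in Hermite polynomials.)
\end{itemize}
Condition \ref{c:F} is used only for power comparisons.

\subsection{Efficiency}

Under Conditions \ref{c:nd} and \ref{c:F} we consider two kinds of local alternatives with direction $\theta\in\mathbb R^d$. In an \emph{additive shift}, $\vartheta_g/\sqrt n$ is added to every outcome in group $g$, and $\theta=B\vartheta$. A \emph{regular shift} is a sequence $P_n$ with
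\[
\int\big\{\sqrt n(\sqrt{dP_n}-\sqrt{dP})-\tfrac12\ell\sqrt{dP}\big\}^2\to0
\]
whose score $\ell$ satisfies
\begin{equation}\label{eq:reg}
E(\ell\,L\varphi)=\theta\,\Cov_F(\varphi,-f'/f)\qquad\text{for all }\varphi\in L^2(F).
\end{equation}
A regular shift moves the marginal contrasts, to first order, as an additive shift does, but it also allows the sizes and the dependence to change. By Condition \ref{c:nd} and the Riesz theorem, \eqref{eq:reg} has exactly one solution $\ell_\theta$ in the closed span of the variables $(L\varphi)_r$. It is linear in $\theta$ and is the projection of every other solution.

The benchmark is the cluster-weighted Wald test for means \citep{WDS2003}. With ${\rm id}(x)=x$, $\Sigma=\Cov(L\,{\rm id})$ and $\wh D=B(\wh F_g\,{\rm id})_g$, its statistic is $n\wh D^\top\wh\Sigma^{-1}\wh D$. Under both kinds of shift it is asymptotically noncentral $\chi^2_d$ with noncentrality $\theta^\top\Sigma^{-1}\theta$.

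A \emph{rank test} is a test that is unchanged when one strictly increasing map is applied to all outcomes. We call it a \emph{chi-square rank test} at $P$ if its statistic equals $|\Gn w|^2+o_P(1)$ for some $d$-vector $w$ with mean zero and identity covariance. Its noncentrality at a regular shift is $|E(w\ell)|^2$. Define $\Lambda$ by $\theta^\top\Lambda\theta=|E(w\ell_\theta)|^2$. The Pitman efficiency in direction $\theta$ is $\theta^\top\Lambda\theta/\theta^\top\Sigma^{-1}\theta$. The \emph{canonical efficiencies} $e_1\le\dots\le e_d$ are the eigenvalues of $\Sigma\Lambda$.

\subsection{Failure of Scalar Scores}\label{sec:fail}

A marginal law is determined up to location by $\delta=f\circ F^{-1}$. Suppose that $P$ has uniform marginals on $(0,1)$. We write $P^\delta$ for the law obtained by applying $u\mapsto\int_{1/2}^uds/\delta(s)$ to all outcomes. A rank test behaves identically under all these laws. If $\delta(u)/\{u(1-u)\}$ is positive and Lipschitz on $[0,1]$, then $P^\delta$ satisfies Condition \ref{c:F}, since its tails are exponential and its Fisher information is $\int\delta'^2$.

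Take three groups, $B=(I_2,-\mathbf 1)$, and
\[
\delta_1(u)=u(1-u),\qquad\delta_2(u)=u(1-u)e^{2u-1},\qquad\lambda=\int_0^1\frac{\delta_2}{\delta_1}=\int_0^1\frac{\delta_1}{\delta_2}=\sinh1>1 .
\]
A cluster has the same number of subunits in each group, uniformly distributed on $\{m_0,\dots,m_0+3\}$. Identify these four values with the sign pairs $(\zeta_1,\zeta_2)$. Given the size, let the subunits be independent, with densities
\[
1-\zeta_1(\delta_2'-\lambda\delta_1')/10,\qquad1-\zeta_2(\delta_1'-\lambda\delta_2')/10,\qquad 1
\]
in groups 1, 2 and 3. These densities exceed $1/2$, so Condition \ref{c:nd} holds. All three marginals are uniform, and the only source of dependence is the informative size.

\begin{proposition}\label{p:fail}
There is an absolute constant $c$ with the following property. For every nonconstant $\psi\in L^2(0,1)$, a chi-square rank test with $w=\Cov(L\psi)^{-1/2}L\psi$ has $e_1\le c/m_0$ at $P^{\delta_1}$ or at $P^{\delta_2}$.
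\end{proposition}

The choice $\psi(u)=u$ gives the Kruskal--Wallis type test based on WMW effects, and $\psi=\Phi^{-1}$ gives normal scores. The proposition also covers a score tailored to $P$. Since the harmonic mean is at most $2e_1$, no such test can satisfy \eqref{eq:main}.

\section{Estimation}\label{sec:est}

A \emph{cut} is a function $x\mapsto I(x>y)+tI(x=y)$ with $t\in[0,1]$ and $y\in[-\infty,\infty]$. Any two cuts are pointwise ordered. For $0<u<1$ let $\chi_u$ be the cut at $y=H^{-1}(u)$ with $H\chi_u=1-u$, taking $t=0$ if $H$ has no atom there. Put $\chi_0=1$ and $\chi_1=0$. Define
\[
Y(u)=L\chi_u,\qquad\Gamma(s,u)=E\,Y(s)Y(u)^\top .
\]
For an integrable function $W$ on $[0,1]$ whose values are symmetric $d\times d$ matrices, put
\[
T(W)=\int WY,\qquad C(W)=\Cov T(W)=\iint W(s)\Gamma(s,u)W(u)\,ds\,du,\qquad V(W)=\int W .
\]
The function $W$ plays the role of the derivative of a score function. Wilcoxon scores correspond to $W=I_d$, because $\int\chi_u\,du$ is the normalized distribution function of $H$.

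\subsection{Proposed Scores}

Write $\GM(q)=\exp\int_0^1\log q$ for the geometric mean of an integrable $q\ge0$. Call a pair $(W,A)$ \emph{admissible} if every $W(u)$ is positive semidefinite, $A$ is positive definite, and
\begin{equation}\label{eq:adm}
\GM(a^\top Wa)\ge a^\top Aa\qquad\text{for all }a\in\mathbb R^d .
\end{equation}
Since $\GM(q+q')\ge\GM(q)+\GM(q')$, the admissible pairs form a convex cone. The constraint makes $A$ a lower bound, up to a scalar factor, for the response of the statistic to a shift, whatever the marginal may be. For $\eta\ge0$ consider the convex criterion
\begin{equation}\label{eq:Psi}
\Psi_\eta(W,A)=\tr\big[A^{-1}\{C(W)+\eta V(W)^2\}\big]-\log\det A .
\end{equation}

Let $\wh\Psi$ be $\Psi_{\eta_n}$ with $\wh\Gamma$ in place of $\Gamma$. The proposed estimator $(\wh W,\wh A)$ minimizes $\wh\Psi$ over admissible pairs in which $W$ is constant on each of $N_n$ equal subintervals of $[0,1]$. If there are several minimizers, we take the one of least Euclidean norm. Put $\wh C=\iint\wh W\wh\Gamma\wh W$. These quantities depend on the outcomes only through their ranks.

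\subsection{Properties of the Scores}

\begin{condition}\label{c:tune}
$N_n\to\infty$, $\eta_n\to0$ and $n^{1/4}\eta_n\to\infty$.
\end{condition}

Below, $\|\cdot\|_2$ is the $L^2(P)$ norm, computed with estimated quantities held fixed.

\begin{proposition}\label{p:limit}
Assume Conditions \ref{c:nd} and \ref{c:tune}.
\begin{itemize}
\item[(i)] There are a positive definite matrix $A_*$ and a random vector $v$ such that $A_j\to A_*$ and $\|T(W_j)-v\|_2\to0$ along every minimizing sequence $(W_j,A_j)$ of $\Psi_0$. The matrix $C_*=\Cov v$ is positive definite, and $\tr(A_*^{-1}C_*)\le d$.
\item[(ii)] In probability, $\wh A\to A_*$, $\wh C\to C_*$ and $\|T(\wh W)-v\|_2\to0$.
\end{itemize}
\end{proposition}

\section{Hypothesis Test and Efficiency}\label{sec:test}

The proposed test rejects $H_0$ when
\[
Q_n=U_n^\top\wh C^{-1}U_n,\qquad U_n=\sqrt n\int_0^1\wh W(u)\,B\big(\wh F_1\wh\chi_u,\dots,\wh F_k\wh\chi_u\big)^\top du,
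\]
exceeds the upper $\alpha$ quantile of $\chi^2_d$. We set $Q_n=0$ if a group is empty or $\wh C$ is singular.

\begin{theorem}[Asymptotic Distribution]\label{t:dist}
Assume Conditions \ref{c:nd} and \ref{c:tune}. Under $H_0$, with ties allowed, $U_n=\Gn v+o_P(1)$ and $Q_n\stackrel d\to\chi^2_d$. If Condition \ref{c:F} also holds, then $\int\wh W\delta$ converges in probability to a symmetric matrix $M$. Under every additive or regular shift with direction $\theta$, the statistic $Q_n$ is then asymptotically noncentral $\chi_d^2$ with noncentrality $\theta^\top MC_*^{-1}M\theta$.
\end{theorem}

\begin{theorem}[Chernoff--Savage Bound]\label{t:cs}
Under Conditions \ref{c:nd}, \ref{c:F} and \ref{c:tune}, the canonical efficiency $e_r$ of $Q_n$ is at least the $r$th smallest eigenvalue of $C_*^{-1}A_*$. In particular,
\[
\frac1d\sum_{r=1}^d\frac1{e_r}\le1 .
\]
\end{theorem}

The eigenvalues of $\wh C^{-1}\wh A$ thus estimate, from the ranks alone, efficiency bounds that hold for every marginal satisfying Condition \ref{c:F}. The constant one cannot be improved, because the Wald test is efficient for independent normal data.

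\begin{corollary}\label{cor}
Under the same conditions the following hold.
\begin{itemize}
\item[(i)] $e_r\ge r/d$ for every $r$, and $\prod_re_r\ge1$.
\item[(ii)] For every level $\alpha$ and every $\tau>0$, the limiting power of $Q_n$ averaged over $\theta\sim N(0,\tau\Sigma)$ is at least that of the Wald test.
\item[(iii)] If $\Gamma(s,u)=\gamma(s,u)\Omega$ for a scalar kernel $\gamma$ and a positive definite matrix $\Omega$, then $e_1\ge1$.
\end{itemize}
\end{corollary}

Part (iii) applies when $d=1$. It also applies when whole clusters are assigned to groups independently of their sizes and outcomes, which includes the classical case of independent observations.

\section{Limits on Efficiency}\label{sec:limits}

It is natural to ask whether some other rank test can be as good as the Wald test in every direction. In this section $k=d+1$ and $B=(I_d,-\mathbf1)$. An \emph{ICS family} is a finite collection $P^{\delta_1},\dots,P^{\delta_K}$ satisfying Conditions \ref{c:nd} and \ref{c:F}, where under $P$ the size is bounded and the subunits are independent given the size. Members of a family differ only by increasing transformations of the outcome. The tests below may be designed with full knowledge of the family.

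\begin{theorem}[Sharpness]\label{t:sharp}
For every $d\ge2$ there is an ICS family such that every chi-square rank test has, at some member of the family,
\[
e_1<\min(1,\,100/d).
\]
For $d=2$ the right side may be replaced by $0.9$.
\end{theorem}

For $s<0$, the power mean $(d^{-1}\sum_re_r^s)^{1/s}$ is at most $d^{1/|s|}e_1$. Theorems \ref{t:cs} and \ref{t:sharp} therefore give a dichotomy. Power means of order $s\ge-1$ can be guaranteed to be at least one for every $d$. For each $s<-1$, the best possible guarantee tends to zero as $d\to\infty$.

With many groups, the obstruction is not confined to quadratic forms.

\begin{theorem}[Arbitrary Rank Tests]\label{t:all}
Let $\alpha,\epsilon\in(0,1)$. There is $\beta>\alpha$ such that, for every sufficiently large $d$, some ICS family has the following property. For every sequence of rank tests of asymptotic level $\alpha$, there is a regular shift of a member of the family at which the Wald test has limiting power at least $\beta$, while the lower limit of the power of the rank tests is at most $\alpha+\epsilon(\beta-\alpha)$.
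\end{theorem}

\section{Summary and Conclusion}\label{sec:concl}

With clustered data in several groups, different contrasts may call for different scores. The criterion \eqref{eq:Psi} reconciles them in one statistic with the usual degrees of freedom. The resulting test loses nothing to the Wald test in harmonic mean efficiency or in average power. Among power means, this is the strongest guarantee that a chi-square rank test can give for all numbers of groups.

The results are asymptotic. We have not studied the choice of $\eta_n$ or the accuracy of the chi-square approximation with few clusters. The hypothesis concerns marginal distributions, so the test does not replace inference on WMW effects when those are the parameters of interest. The families in Section \ref{sec:limits} are worst cases with large clusters, and Theorem \ref{t:all} uses regular shifts that perturb the size distribution.

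Two questions remain open. One is the exact best guarantee for $e_1$, which lies between $1/2$ and $0.9$ for three groups. The other is whether, for small $d\ge2$, a rank test that is not of chi-square type can match the Wald test in every direction.

\newpage
\appendix
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs}

The letter $c$ denotes positive constants that do not depend on $n$, and $\preceq$ is the positive semidefinite order. Since $\mu_g(1)\le1$ and $F_g\le kH$,
\begin{equation}\label{eq:L}
|L_g\varphi|\le c\sup|\varphi|,\qquad E|L_g\varphi|\le cH|\varphi|,\qquad E(L_g\varphi)^2\le cH\varphi^2 .
\end{equation}
As $H|\chi_s-\chi_u|=|s-u|$, the kernel $\Gamma$ is bounded and Lipschitz.

\begin{proof}[Proof of Proposition \ref{p:fail}]
Put $x_l=-\int\psi\delta_l'$ and $l'=3-l$, and let $\mathbf u_l$ be the $l$th coordinate vector. By \eqref{eq:reg}, the rank test has noncentrality $x_l^2\,\mathbf u_l^\top\Cov(L\psi)^{-1}\mathbf u_l$ at $P^{\delta_l}$ in direction $\mathbf u_l$. We have
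\begin{equation}\label{eq:cm}
E\{(L\psi)_l\mid\zeta\}=\zeta_l(x_{l'}-\lambda x_l)/10 .
\end{equation}
The two signs are independent, so $\Cov(L\psi)\succeq(x_{l'}-\lambda x_l)^2\mathbf u_l\mathbf u_l^\top/100$. Choose $l$ with $|x_l|\ge|x_{l'}|$. Then $|x_{l'}-\lambda x_l|\ge(\lambda-1)|x_l|$, and the noncentrality is at most $100/(\lambda-1)^2$.

Now replace $\psi$ in \eqref{eq:cm} by the quantile function $\int_{1/2}^uds/\delta_l$, whose variance we call $\sigma_l^2$. Integration by parts gives $x_l=1$ and $x_{l'}=\lambda$, so \eqref{eq:cm} vanishes. Conditional independence then gives $\Sigma_{ll}\le2\sigma_l^2/m_0$ at $P^{\delta_l}$. The Wald noncentrality in direction $\mathbf u_l$ is at least $1/\Sigma_{ll}\ge m_0/(2\sigma_l^2)$, which proves the claim.
\end{proof}

The next two propositions describe the convex program. In their proofs we absorb the penalty by replacing $Y(u)$ with $Y(u)+\sqrt\eta\,\xi$, where $\xi\sim N(0,I_d)$ is independent of $Y$. If $T$ denotes the corresponding version of $T(W)$, then $\Psi_\eta=E(T^\top A^{-1}T)-\log\det A$.

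\begin{proposition}\label{p:foc}
Let $\Gamma$ be the covariance kernel of any bounded mean zero process $Y$, and let $\eta>0$. Then $\Psi_\eta$ attains its minimum over admissible pairs with $W$ constant on $N$ equal cells. Every minimizer satisfies
\[
\tr[A^{-1}\{C(W)+\eta V(W)^2\}]=d,\qquad\tr V(W)\le d/\eta,
\]
and, for every positive $q$ that is constant on the cells,
\begin{equation}\label{eq:foc}
C(qI_d)+\eta\Big(\int q\Big)^2I_d\succeq\GM(q)^2A^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:adm} and Jensen's inequality, $A\preceq V=V(W)$. Hence $\tr(A^{-1}V^2)\ge\tr V$ and
\[
\Psi_\eta\ge\eta\tr V-\log\det A\ge\eta\tr V-\log\det V .
\]
On a sublevel set, $V$ is therefore bounded, as are $W$ and $A$, and $\det A$ is bounded away from zero. The set is compact, so a minimizer exists. Differentiating along $(tW,tA)$ at $t=1$ gives the trace identity, and then $\eta\tr V\le d$.

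For \eqref{eq:foc} we may assume $\GM(q)=1$. For $z\in\mathbb R^d$ and $t\ge0$, the pair $(W+tqzz^\top,A+tzz^\top)$ is admissible by superadditivity of $\GM$. This change replaces $T$ by $T+tzZ$, where $Z=z^\top\int qY$. Put $R=z^\top A^{-1}T$. The right derivative of the criterion at $t=0$ is nonnegative, so
\[
z^\top A^{-1}z\le E(2ZR-R^2)\le EZ^2 .
\]
This is \eqref{eq:foc}.
\end{proof}

\begin{proposition}\label{p:stab}
Assume Condition \ref{c:nd}, and let $0\le\eta\le1$ and $b<\infty$. The constants below depend only on $P$, $B$ and $b$.
\begin{itemize}
\item[(i)] For every admissible pair and unit vector $a$, $a^\top C(W)a\ge c(a^\top Aa)^2$.
\item[(ii)] $\Psi_\eta$ is bounded below. On $\{\Psi_\eta\le b\}$, the quantities $\|A\|$, $\|A^{-1}\|$, $\|T(W)\|_2$ and $\sqrt\eta\tr V(W)$ are bounded.
\item[(iii)] Suppose that two pairs in a convex set of admissible pairs have $\Psi_\eta\le b$, and that both are within $\Delta$ of the infimum over that set. Then
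\[
\|A_0-A_1\|^2+\|T(W_0)-T(W_1)\|_2^2\le c\Delta .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) We have $a^\top T(W)=\sum_r(L\psi_r)_r$ with $\psi_r=\int(Wa)_r\chi_u\,du$. Put $q=a^\top Wa$. Condition \ref{c:nd} gives
\[
a^\top C(W)a\ge\kappa\Var_H\Big(\sum_ra_r\psi_r\Big)=\kappa\Var_H\Big(\int q\chi_u\,du\Big).
\]
Fix an indicator $\chi=I(\cdot>y)$ with $H\chi=1-u_0\in(0,1)$. Then $h(u)=\Cov_H(\chi_u,\chi)=\min(u,u_0)-uu_0$, and $\GM(h)>0$. By the Cauchy--Schwarz and Jensen inequalities, the last variance is at least $(\int qh)^2\ge\GM(q)^2\GM(h)^2$. Now apply \eqref{eq:adm}.

(ii) Applying (i) to the eigenvectors of $A$ gives $\Psi_\eta\ge c\tr A-\log\det A$. This bounds $\Psi_\eta$ from below, and bounds $A$ and $A^{-1}$ on the sublevel set. The trace term in \eqref{eq:Psi} is then bounded, which gives the other two bounds.

(iii) Let $\bar A$ and $\bar T$ denote the midpoints, and put $S=\bar A^{-1}\bar T$. Expanding the squares shows that the average of the two criterion values exceeds the value at the midpoint by
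\[
\frac12\sum_{i=0}^1E(T_i-A_iS)^\top A_i^{-1}(T_i-A_iS)+\Big\{\log\det\bar A-\frac12\sum_{i=0}^1\log\det A_i\Big\}.
\]
This is at most $\Delta$. By (ii) and strong concavity of $\log\det$ on bounded sets, $\|A_0-A_1\|^2\le c\Delta$ and $\|T_i-A_iS\|_2^2\le c\Delta$. Since $\|S\|_2$ is bounded and
\[
T_0-T_1=(T_0-A_0S)-(T_1-A_1S)+(A_0-A_1)S,
\]
we get $\|T_0-T_1\|_2^2\le c\Delta$. Removing the independent term in $\xi$ only decreases this norm.
\end{proof}

We use two results from \citet{VW1996}, with outer expectations where needed. The class $\mathcal M$ of nondecreasing maps $\mathbb R\to[0,1]$ has $L^2$ bracketing entropy at most $c/\varepsilon$ under every law (their Theorem 2.7.5). For a uniformly bounded class with such an entropy bound and for bounded $\rho>0$, their Lemma 3.4.2 gives
\begin{equation}\label{eq:max}
E\sup_{\|h\|_2<\rho}|\Gn h|\le c\big\{\sqrt\rho+(\rho\sqrt n)^{-1}\big\}.
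\end{equation}
A bracket $[\varphi_-,\varphi_+]$ for $\varphi$ gives the bracket with endpoints $\{\mu_g(\varphi_\mp)-\mu_g(1)F_g\varphi_\pm\}/\pi_g$ for $L_g\varphi$, whose size is larger by at most a constant factor. Hence \eqref{eq:max} applies to $\{L_g\varphi:\varphi\in\mathcal M\}$, and to products and linear combinations of a fixed number of such classes.

\begin{proof}[Proof of Proposition \ref{p:limit}]
(i) By Proposition \ref{p:stab} with $\eta=0$, every minimizing sequence is Cauchy. Interlacing two sequences shows that the limit is common to all of them. The same proposition shows that $A_*$ and $C_*$ are positive definite.

Write $\eta=\eta_n$, and let $(W_n,A_n)$ minimize $\Psi_\eta$ on the grid with $N_n$ cells. Averaging any admissible $W$ over the cells preserves admissibility, by concavity of the logarithm. It leaves $V(W)$ unchanged and changes $C(W)$ by $O(1/N_n)$, because $\Gamma$ is Lipschitz. Therefore $\limsup\Psi_\eta(W_n,A_n)\le\inf\Psi_0$, and $(W_n,A_n)$ is a minimizing sequence for $\Psi_0$. The trace bound follows from Proposition \ref{p:foc}.

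(ii) For later use we also allow an additive shift under Condition \ref{c:F}. Put $t_g=\vartheta_g/\sqrt n$ in that case and $t_g=0$ otherwise. Let $\Gn$ refer to the unshifted clusters, and put $\wh\chi_{u,g}=\wh\chi_u(\cdot+t_g)$. Then
\begin{equation}\label{eq:exact}
\sqrt n\big(\wh F_g\wh\chi_u-F_g\wh\chi_{u,g}\big)=(\pi_g/\wh\pi_g)\,\Gn L_g\wh\chi_{u,g},
\end{equation}
which is $O_P(1)$ uniformly in $u$ by \eqref{eq:max}. Under Condition \ref{c:F} the density is bounded, so shifting a cut by $t_g$ changes its mass by $O(n^{-1/2})$. Since $\wh H\wh\chi_u=1-u$ and cuts are ordered, we obtain in both cases
\begin{equation}\label{eq:cuts}
\sup_uH|\wh\chi_{u,g}-\chi_u|=\sup_u|H\wh\chi_{u,g}-(1-u)|=O_P(n^{-1/2}).
\end{equation}
Uniformly over $u$ and over the observed clusters, $\wh Y(u)$ differs from $B(L_g\wh\chi_{u,g})_g$ by $O_P(n^{-1/2})$. Applying \eqref{eq:max} to products, and then \eqref{eq:L} and \eqref{eq:cuts}, gives $\sup\|\wh\Gamma-\Gamma\|=O_P(n^{-1/2})$. Consequently, uniformly over admissible pairs,
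\begin{equation}\label{eq:pert}
|\wh\Psi(W,A)-\Psi_\eta(W,A)|\le O_P(n^{-1/2})\,\|A^{-1}\|\{\tr V(W)\}^2 .
\end{equation}

Proposition \ref{p:foc}, applied to $\wh\Gamma$ with $q=1$, gives $\|\wh A^{-1}\|=O_P(1)$ and $\tr V(\wh W)\le d/\eta$. By \eqref{eq:pert},
\[
\Psi_\eta(\wh W,\wh A)-\Psi_\eta(W_n,A_n)=O_P(n^{-1/2}\eta^{-2})=o_P(1).
\]
Proposition \ref{p:stab}(ii) now shows that $\tr V(\wh W)\le c\eta^{-1/2}$ with probability tending to one. The same bound holds for $W_n$. A second use of \eqref{eq:pert} improves the gap to $O_P(n^{-1/2}\eta^{-1})$, and Proposition \ref{p:stab}(iii) yields
\begin{equation}\label{eq:rate}
\|\wh A-A_n\|+\|T(\wh W)-T(W_n)\|_2=O_P(n^{-1/4}\eta^{-1/2})=o_P(1).
\end{equation}
Finally, $\wh C-C(\wh W)=O_P(n^{-1/2}\eta^{-1})=o_P(1)$. Together with (i), this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dist}]
We keep the notation of the preceding proof, including the possible additive shift. Put $T^\circ=\int\wh W(u)B(L_g\wh\chi_{u,g})_g\,du$, regarded as a function of a cluster. By \eqref{eq:L}, \eqref{eq:cuts} and \eqref{eq:rate},
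\[
\|\sqrt\eta\,\{T^\circ-T(W_n)\}\|_2=O_P(n^{-1/4}).
\]
Split the entries of $\wh WB$ and $W_nB$ into positive and negative parts. With probability tending to one, each coordinate of $\sqrt\eta\,\{T^\circ-T(W_n)\}$ then has the form $c\sum_gL_g(\varphi_g-\varphi_g')$ with $\varphi_g,\varphi_g'\in\mathcal M$. Inequality \eqref{eq:max}, with $\rho$ a large multiple of $n^{-1/4}$, gives
\[
\Gn\{T^\circ-T(W_n)\}=O_P(\eta^{-1/2}n^{-1/8})=o_P(1).
\]
Also $\Gn\{T(W_n)-v\}\to0$ in $L^2$. Integrate \eqref{eq:exact} against $\wh WB$. Replacing $\pi_g/\wh\pi_g$ by one costs $O_P(\eta^{-1/2}n^{-1/2})$, so
\begin{equation}\label{eq:exp}
U_n=\Gn v+\sqrt n\int\wh W(u)\,B(F_g\wh\chi_{u,g})_g\,du+o_P(1).
\end{equation}
Under $H_0$ the integrand is zero, and the first assertion follows.

Now assume Condition \ref{c:F}. Since $\delta(u)=\Cov_F(\chi_u,-f'/f)$, Condition \ref{c:nd} and the Cauchy--Schwarz inequality give $\|\int W\delta\|\le c\|T(W)\|_2$ for every integrable symmetric $W$. Applying this to differences shows that $\int W_n\delta$ converges to some symmetric $M$, and that $\int\wh W\delta\to M$ in probability.

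The Cauchy--Schwarz inequality also gives $|f(x)-f(y)|\le c|F(x)-F(y)|^{1/2}$. Under an additive shift, this and \eqref{eq:cuts} imply, uniformly in $u$,
\[
\sqrt n\,(F\wh\chi_{u,g}-F\wh\chi_u)=\vartheta_g\delta(u)+O_P(n^{-1/4}).
\]
Because $B\mathbf1=0$, the middle term of \eqref{eq:exp} is $(\int\wh W\delta)\theta+O_P(\eta^{-1/2}n^{-1/4})$. Thus $U_n\stackrel d\to N(M\theta,C_*)$.

Under a regular shift, contiguity and Le Cam's third lemma give the same limit, because $E(v\ell)=\lim\int W_nE(Y\ell)=M\theta$ by \eqref{eq:reg}. In both cases $\wh C\to C_*$ in probability, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cs}]
Put $\omega=\GM(\delta)=\exp\int f\log f$. The function $f\log f$ is integrable because $f$ is bounded and has finite variance. By Jensen's inequality and \eqref{eq:adm},
\[
a^\top\Big(\int W_n\delta\Big)a\ge\GM(a^\top W_na)\GM(\delta)\ge\omega\,a^\top A_na .
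\]
Letting $n\to\infty$ gives
\begin{equation}\label{eq:M}
M\succeq\omega A_* .
\end{equation}

We next show that
\begin{equation}\label{eq:S}
\Sigma\succeq\omega^{-2}A_*^{-1}.
\end{equation}
For $R>0$ let $h_R(x)=1$ if $|x|\le R$ and $h_R(x)=f(x)$ otherwise, and put $\psi_R(y)=\int_{-\infty}^yh_R$. Let $\nu$ be the image of the finite measure $h_R(x)\,dx$ under $F$. Since $\chi_{F(x)}=I(\cdot>x)$ holds $F$-almost everywhere, Fubini's theorem gives $\int Y\,d\nu=L\psi_R$.

Let $q_n$ equal $\nu(J)/|J|$ on each grid cell $J$. As $\Gamma$ is Lipschitz, $C(q_nI_d)\to\Cov(L\psi_R)$. The set $\{x:F(x)\in J\}$ has $F$-mass $|J|$. Jensen's inequality on each of these sets gives
\[
\int\log q_n\ge\int_{f>0}f\log(h_R/f)=-\int_{-R}^Rf\log f .
\]
Apply \eqref{eq:foc} to $(W_n,A_n)$ and $q_n$, and let $n\to\infty$, to obtain
\[
\Cov(L\psi_R)\succeq\exp\Big(-2\int_{-R}^Rf\log f\Big)A_*^{-1}.
\]
As $R\to\infty$, $\psi_R-\psi_R(0)\to{\rm id}$ in $L^2(F)$. The map $L$ is continuous and annihilates constants, so \eqref{eq:S} follows.

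Using \eqref{eq:S} once and \eqref{eq:M} twice,
\[
M^{-1}\Sigma^{-1}M^{-1}\preceq\omega^2M^{-1}A_*M^{-1}\preceq\omega M^{-1}\preceq A_*^{-1}.
\]
By Theorem \ref{t:dist}, $\Lambda=MC_*^{-1}M$. The numbers $1/e_r$ are therefore the eigenvalues of
\[
C_*^{1/2}M^{-1}\Sigma^{-1}M^{-1}C_*^{1/2}\preceq C_*^{1/2}A_*^{-1}C_*^{1/2}.
\]
Ordered eigenvalues respect this order, and the trace of the right side is at most $d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) We have $r/e_r\le\sum_i1/e_i\le d$, and the geometric mean is at least the harmonic mean.

(ii) After averaging over $\theta$, the limit laws of the two statistics are those of $\sum_r(1+\tau e_r)Z_r^2$ and $(1+\tau)|Z|^2$, where $Z\sim N(0,I_d)$. By (i) and superadditivity of the geometric mean, $\prod_r(1+\tau e_r)\ge(1+\tau)^d$. As a region for $Z$, the acceptance ellipsoid of $Q_n$ thus has no larger volume than the acceptance ball of the Wald test. A centered ball maximizes standard Gaussian measure among sets of given volume, which proves the claim \citep[cf.][]{O1960}.

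(iii) If $R^\top\Omega R=\Omega$, the map $(W,A)\mapsto(RWR^\top,RAR^\top)$ preserves admissibility and $\Psi_0$, and it sends $C(W)$ to $RC(W)R^\top$. By Proposition \ref{p:limit}(i), $A_*$ and $C_*$ are invariant under all these maps. Both are therefore multiples of $\Omega^{-1}$. The trace bound gives $C_*\preceq A_*$, and Theorem \ref{t:cs} gives $e_1\ge1$.
\end{proof}

Both impossibility theorems rest on the following construction. Scores are written as functions of the cluster on the uniform scale.

\begin{proposition}\label{p:real}
Let $\theta_1,\dots,\theta_K$ be unit vectors in $\mathbb R^d$ with $0<\theta_j^\top\theta_l<\rho<1$ for $j\ne l$. Let $a,b,\tau>0$ and $G=bI_K+a\mathbf1\mathbf1^\top$. There are an ICS family $P^{\delta_1},\dots,P^{\delta_K}$ and bounded mean zero functions $\ell_1,\dots,\ell_K$ of the cluster size, with Gram matrix $G$, such that the following holds. Each $\ell_l$ is the score of a regular shift of $P^{\delta_l}$ at which the Wald noncentrality is at least
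\[
\big\{(1-\rho)^2/b+\rho^2/a+\tau\big\}^{-1}.
\]
\end{proposition}

\begin{proof}
We first choose the marginals. Put $\lambda_{jl}=\rho/(\theta_j^\top\theta_l)>1$ for $j\ne l$. Take disjoint intervals $J_1,\dots,J_K$ of length $h$ in $(0,1)$. Let $r_l$ equal $h$ on $J_l$, equal $\lambda_{jl}-1$ on $J_j$ for $j\ne l$, and equal one elsewhere. For $j\ne l$, the interval $J_j$ contributes $\lambda_{jl}-1$ to $\int r_l/r_j$, the other intervals contribute $O(h)$, and the rest contributes $1-Kh$. Hence $\int r_l/r_j\to\lambda_{jl}$ as $h\to0$.

By dominated convergence, we may replace the $r_l$ by positive Lipschitz functions while changing these integrals as little as we wish. Put $\delta_l=u(1-u)r_l$ and
\[
y_j=\Big(\theta_j^\top\theta_l\int\delta_l/\delta_j\Big)_{l=1}^K .
\]
Then $y_j$ can be made arbitrarily close to $(1-\rho)\mathbf u_j+\rho\mathbf1$. For every $z\in\mathbb R^K$, the Cauchy--Schwarz inequality gives
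\[
\{(1-\rho)z_j+\rho\mathbf1^\top z\}^2\le\{(1-\rho)^2/b+\rho^2/a\}\,z^\top Gz .
\]
We may therefore fix the $\delta_l$ so that $y_j^\top G^{-1}y_j\le(1-\rho)^2/b+\rho^2/a+\tau/2$ for all $j$.

We now choose the cluster law. Let $\zeta$ be uniform on the $2K$ vectors $\pm\sqrt K\,G^{-1/2}\mathbf u_j$, so that $E\zeta=0$ and $\Cov\zeta=G^{-1}$. When $\zeta$ takes its $i$th value, the cluster has $m_0+i$ subunits in each group. Thus $\zeta$ is a function of the size. Given $\zeta$, the subunits are independent. They are uniform in group $d+1$ and have density
\[
1-\varepsilon\sum_l\zeta_l\theta_{lg}\delta_l'(u)
\]
in group $g\le d$, where $\varepsilon>0$ is so small that all densities exceed $1/2$. Every marginal is uniform, and Condition \ref{c:nd} holds. Moreover,
\[
E(L\varphi\mid\zeta)=-\varepsilon\sum_l\zeta_l\theta_l\int\varphi\,\delta_l' .
\]

Put $\ell_l=(G\zeta)_l$. These functions have Gram matrix $G$, and $E(\ell_l\zeta)=\mathbf u_l$. Hence $E(\ell_lL\varphi)=-\varepsilon\theta_l\int\varphi\delta_l'$, which is \eqref{eq:reg} for $P^{\delta_l}$ with direction $\varepsilon\theta_l$.

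Let $\Sigma_j$ be the matrix $\Sigma$ at $P^{\delta_j}$. Take for $\varphi$ the quantile function belonging to $\delta_j$, integrate by parts, and decompose the variance given $\zeta$. This gives
\[
\theta_j^\top\Sigma_j\theta_j=\varepsilon^2y_j^\top G^{-1}y_j+O(1/m_0).
\]
The Wald noncentrality is $\varepsilon^2\theta_j^\top\Sigma_j^{-1}\theta_j\ge\varepsilon^2/(\theta_j^\top\Sigma_j\theta_j)$. Taking $m_0$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Suppose that $K>d$ vectors as in Proposition \ref{p:real} are given. Put
\[
s=\rho+(1-\rho)\sqrt{d/K}<1,\qquad a=\rho,\qquad b=(1-\rho)\sqrt{K/d}.
\]
The Wald noncentralities are then at least $1/(s+\tau)$.

A chi-square rank test has the same vector $w$, on the uniform scale, at every member of the family. Let $\tilde\ell_l$ be the projection of $\ell_l$ on the closed span of the variables $(L\varphi)_r$. This span is also common to all members, so the Gram matrix of the $\tilde\ell_l$ is at most $G$. The $d$ coordinates of $w$ are orthonormal. By Ky Fan's maximum principle, $\sum_l|E(w\tilde\ell_l)|^2$ is at most the sum of the $d$ largest eigenvalues of $G$, which is $aK+db=Ks$. For some $l$ the noncentrality of the rank test is therefore at most $s$. At $P^{\delta_l}$ we get
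\[
e_1\le s(s+\tau),
\]
where $\tau$ can be chosen arbitrarily small. It remains to choose the vectors.

For any $d\ge2$, take $d+1$ distinct unit vectors in the open positive orthant. This gives $e_1<1$. Vectors in the closed orthant can be perturbed into the open one, at the cost of an arbitrarily small increase in $\rho$. For $d=2$, the vectors at angles $0$, $\pi/4$ and $\pi/2$ give $\rho=1/\sqrt2$ and $s^2=0.895\ldots<0.9$.

For $d>100$, Bertrand's postulate gives a prime $p$ with $\sqrt d/2<p\le\sqrt d$. Identify $p^2$ of the coordinates with $\mathbb F_p^2$. Following \citet{KS1964}, take the normalized indicators of the graphs of the $K=p^4$ polynomials of degree at most three. Two graphs share at most three points, so $\rho=3/p$. Also $\sqrt{d/K}<2/p$. Hence $s^2<25/p^2<100/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
Fix $a\in(0,1)$, and put $r=(a/d)^{1/4}$ and $K=\lfloor\exp\{(d-1)r^2/4\}\rfloor$. For two independent uniform points of $\{\pm(d-1)^{-1/2}\}^{d-1}$, Hoeffding's inequality bounds the probability of an absolute inner product of at least $r$ by $2\exp\{-(d-1)r^2/2\}$. By the union bound, there are unit vectors $x_1,\dots,x_K$ with $|x_j^\top x_l|<r$ for $j\ne l$. The unit vectors $\theta_l=(\sqrt r,x_l)/\sqrt{1+r}$ have pairwise inner products in $(0,2r)$.

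For large $d$, apply Proposition \ref{p:real} with $\rho=2r$, $b=\frac12\log K$ and $\tau=1/d$. As $d\to\infty$, the Wald noncentralities are at least $\{1+o(1)\}\sqrt{ad}/12$. Let $z_\alpha$ be the upper $\alpha$ normal quantile. By the normal approximation to the noncentral $\chi^2_d$ law, and since $12\sqrt2<18$, the Wald test has limiting power at least
\[
\beta=\Phi(\sqrt a/18-z_\alpha)
\]
at each of the $2K$ regular shifts $dP_n=(1\pm\ell_l/\sqrt n)\,dP$, provided that $d$ is large.

The power of a rank test at these shifts can be computed on the uniform scale, where they have the common null law $P$. We use the second moment method \citep[see][]{IS2003}. Let $R_n$ be the average of their $2K$ likelihood ratios for $n$ clusters. Then
\[
ER_n^2=\frac1{2K^2}\sum_{j,l}\Big\{\Big(1+\frac{G_{jl}}n\Big)^n+\Big(1-\frac{G_{jl}}n\Big)^n\Big\}\longrightarrow\frac1{K^2}\sum_{j,l}\cosh G_{jl}\le1+a^2+\frac{e^a}{\sqrt K}.
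\]
The average power of a test exceeds its size by its covariance with $R_n$, which is at most $\frac12(ER_n^2-1)^{1/2}$. For large $d$, the upper limit of the average power is therefore at most $\alpha+a$. At one of the $2K$ shifts, the lower limit of the power is then at most $\alpha+a$.

Finally, $\beta-\alpha$ is of order $\sqrt a$ as $a\to0$. We may thus choose $a$ at the outset so that $a\le\epsilon(\beta-\alpha)$.
\end{proof}

\end{document}
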